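\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fb}{\overline F}

\title{On the limits of law-invariant risk constraints in non-concave optimization with an unhedgeable liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Stadje and Zhang found that four common risk constraints all leave a surplus-driven company with zero assets in the worst market states, and asked for a better risk measure. We study this question for a company whose liability is independent of the market and revealed at maturity. The market is complete, and its state price density is continuously distributed with full support. If the density of the liability drops by at most a fixed factor on each unit interval, as for Pareto and lognormal claims, then \emph{no} monotone, law-invariant constraint on the net asset value removes the set of zero wealth. We give an explicit lower bound for its probability, which depends neither on the constraint nor on the utility function. If the density is also log-concave or log-convex, Value-at-Risk constraints approach the bound. In the log-convex, non-exponential case, Expected Shortfall and all other constraints consistent with second-order dominance stay strictly above it. Among bounded unimodal densities, our condition on the liability is also necessary for the impossibility result. A sufficiently tight Expected Discounted Shortfall constraint, which is not law-invariant, does remove zero wealth when the density is bounded and is positive near the initial wealth.
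\end{abstract}

\noindent\textbf{Keywords:} Value-at-Risk, Expected Shortfall, Law invariance, Background risk, Non-concave optimization

\section{Introduction}

A standard way to judge a solvency rule is to add it as a constraint to the expected utility problem of Merton \cite{Mer} and to examine the portfolio that results. Basak and Shapiro \cite{BS} did so for Value-at-Risk (VaR) and for a bound on the market value of the shortfall, and Wei \cite{Wei} for Average Value-at-Risk (AVaR).

A second line of research allows the objective to be non-concave, as it is under option compensation or limited liability \cite{Car,Rei}. The optimal wealth then typically falls to zero in the worst market states. VaR constraints have been added to such models in \cite{NS,LLW}. Chen, Stadje and Zhang \cite{CSZ} compare four constraints for a company that maximizes the utility of its \emph{surplus} over a constant debt: VaR, AVaR, Expected Shortfall (ESP) and Expected Discounted Shortfall (ESQ). For moderate thresholds the four can be calibrated to give the same optimal wealth, and this wealth still vanishes with positive probability. The authors close by asking which risk measure would be a better substitute. Armstrong and Brigo \cite{AB} offer a natural candidate: in a model with unbounded losses, a constraint on expected concave utility restrains a trader whom VaR and AVaR do not restrain.

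In this work, we address the question for all monotone, law-invariant constraints at once. With a constant debt, a worst-case constraint on the net asset value is a floor on the assets, so zero wealth can simply be forbidden. An insurer, however, owes a random amount $D$ that it cannot hedge, and solvency tests are applied to the law of $X-D$, where $X$ is the terminal value of the assets. We therefore keep the complete market of \cite{CSZ}, take its state price density to have full support, and let $D$ be independent of the market. The answer then depends on the tail of $D$.

\begin{enumerate}[i)]
\item Suppose that the density of $D$ drops by at most a fixed factor on each unit interval. Then there is one explicit event of positive probability on which every optimal wealth is zero, whatever the constraint and the utility function (Theorem \ref{t:main}). The constraint need not be convex, continuous or cash-additive.
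\item If the density is moreover log-concave or log-convex, this bound is sharp, and VaR constraints approach it. If it is log-convex and not exponential, as for Pareto claims, a suitable VaR constraint gives a strictly smaller set of zero wealth than any ESP constraint, AVaR constraint or law-invariant convex risk measure (Theorem \ref{t:var}).
\item If $\PP(D\le x)=O(x)$ near zero, a law-invariant convex risk measure that removes zero wealth exists exactly when $\inf_s\PP(D>s+1\mid D>s)=0$. For bounded unimodal densities, the same criterion applied to the density decides the question for all monotone, law-invariant constraints (Theorem \ref{t:iff}).
\item If the density is bounded, and positive near the initial wealth, a sufficiently tight ESQ constraint keeps the optimal wealth above a positive floor (Theorem \ref{t:esq}).
\end{enumerate}

A general constraint need not have a Lagrangian, so we argue by direct improvement. The company sells assets in very expensive states and buys assets in cheap states. If the liability has a heavy enough tail, this can be arranged to save money \emph{and} to improve the law of $X-D$ in first-order stochastic dominance. No monotone, law-invariant constraint can forbid such a trade.

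The observation that independent noise can turn a favorable gamble into a dominant one is not ours. It is due to Tarsney \cite{Tar} and Pomatto, Strack and Tamuz \cite{PST}, and was quantified by Mu, Pomatto, Strack and Tamuz \cite{MPST}, the closest earlier work to our method. Those papers compare given gambles. We use the mechanism to determine what regulation can achieve against an optimizing company. Our conclusion supports Munari, Weber and Wilhelmy \cite{MWW}. They show that VaR and AVaR do not control creditors' recovery when the joint law of assets and liabilities is arbitrary, and they argue for tests that look beyond the net asset value. Here the liability is fixed, the assets are chosen optimally, and the constraint is arbitrary.

Section 2 sets up the model, and Section 3 recalls earlier results. Section 4 gives the lower bound, Section 5 compares the constraints, and Section 6 concludes. Appendix A develops the improvement method, Appendix B proves the main results, and Appendix C proves existence.

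\section{The model}

\subsection{The financial market and the liability}

All amounts are discounted. The financial market is complete on $[0,T]$ with respect to its filtration $(\F_t)$. It has a martingale measure $\Q$ and state price density $\xi=d\Q/d\PP$. Throughout, the distribution function of $\xi$ is continuous and strictly increasing on $(0,\infty)$, as in a Black--Scholes market with a non-zero risk premium. With initial wealth $x_0>0$, the company can finance the elements of
\[
\mathcal X=\{X\ge0:\ X\text{ is }\F_T\text{-measurable},\ \E[\xi X]\le x_0\}.
\]

At time $T$ it owes an integrable amount $D\ge0$. Except in Proposition \ref{p:dep}, $D$ is independent of $\F_T$. In particular, the investment cannot react to $D$. We write $\mu$ for the law of $D$, $F$ for its distribution function, $\Fb=1-F$, and
\[
\Pi(x)=\E[(D-x)^+]=\int_x^\infty\Fb(s)\,ds .
\]
A density of $D$, if there is one, is denoted by $f$.

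\subsection{The model setup with a regulatory constraint}

\subsubsection{The risk constraints}

The regulator tests the net asset value $N=X-D$. Let $q_N$ be its quantile function and $AVaR_N(\alpha)=\frac1\alpha\int_0^\alpha q_N(\beta)\,d\beta$. For a threshold $L\in\mathbb R$, the four constraints of \cite{CSZ} become
\begin{align*}
&\text{VaR:}\quad \PP(N<L)\le\alpha, &&\text{AVaR:}\quad AVaR_N(\alpha)\ge L,\\
&\text{ESP:}\quad \E[(L-N)^+]\le\epsilon, &&\text{ESQ:}\quad \E[\xi(L-N)^+]\le\epsilon .
\end{align*}
We write $N'\ge_1N$ if $\PP(N'<t)\le\PP(N<t)$ for all $t$. We write $N'\ge_2N$ if $\E[(t-N')^+]\le\E[(t-N)^+]$ for all $t$. The first relation implies the second.

\begin{definition}
A set $\A$ of distributions is a \emph{law-invariant constraint} if $N\in\A$ and $N'\ge_1N$ imply $N'\in\A$. It is a \emph{second-order constraint} if this holds with $\ge_2$. In both cases we also admit the intersection of such a set with the integrable distributions.\footnote{Our improvement arguments only rearrange $X$ or change it by a bounded amount. They therefore preserve integrability.}
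\end{definition}

\begin{remark}
\begin{enumerate}[i)]
\item The first notion asks only that the test depend on the law of $N$ and that more money never hurt. It covers VaR, ESP, AVaR, distortion risk measures, expected utility constraints, and any collection of these imposed together. It does not cover ESQ.
\item ESP and AVaR are second-order constraints. So is $\{\rho\le0\}$ for every law-invariant convex risk measure $\rho$, which we always take to be defined and lower semicontinuous on $L^1$; see \cite{BKMS}.
\end{enumerate}
\end{remark}

\subsubsection{The optimization problems}

The utility function $U$ is continuous, strictly increasing and concave on $[0,\infty)$, differentiable on $(0,\infty)$, and $U(0)=0$. With $V(y)=\sup_{x\ge0}\{U(x)-xy\}$, we assume $\E[V(y\xi)]<\infty$ for all $y>0$. This holds, for example, for power utility with risk aversion in $(0,1)$ in a Black--Scholes market. The objective
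\[
J(X)=\E[U((X-D)^+)]
\]
is then finite on $\mathcal X$. In general it is not concave.

\paragraph{Problem $\A$}
\[
\max_{X\in\mathcal X}J(X)\quad\text{subject to}\quad X-D\in\A .
\]
\paragraph{Problem ESQ}
\[
\max_{X\in\mathcal X}J(X)\quad\text{subject to}\quad\E[\xi(D-X)^+]\le\epsilon .
\]

\begin{proposition}\label{p:ex}
Let $\A$ be a law-invariant constraint that is closed under weak convergence, as VaR, ESP and AVaR are. If Problem $\A$ is feasible, it has an optimal solution. The same holds for Problem ESQ.
\end{proposition}

\section{Review of existing results}

\subsection{Non-concave optimization with a constant liability}

Let $D$ be constant, and let $L+D$ not exceed the point where $U((x-D)^+)$ meets its tangent through the origin. Under standard further conditions on $U$, the solutions obtained in \cite{CSZ} have the form
\[
X=\big(D+(U')^{-1}(\lambda\xi)\big)\one_{\xi<\xi_1}+(L+D)\one_{\xi_1\le\xi<\xi_2},
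\]
where the flat middle region may be absent. For AVaR, the threshold is determined implicitly. Different constraints agree once they produce the same critical values, and each leaves zero wealth on $\{\xi\ge\xi_2\}$.

\subsection{Stochastic dominance under background risk}

In our notation, the main result of \cite{MPST} reads as follows. If $e^{\kappa s}f(s)$ is non-decreasing, then every bounded gamble $Z$ that is independent of $D$ and has $\E[e^{-\kappa Z}]\le1$ satisfies $Z-D\ge_1-D$. A second-order version is given there as well. We do not use these statements, but Lemma \ref{l:tr} rests on the same idea. It replaces the exponential function by a modulus adapted to $D$, which is needed for a sharp bound in the Pareto case.

\section{Non-concave utility maximization under an arbitrary law-invariant constraint}

For $h\ge0$, let $\varphi(h)$ be the largest $c\in[0,1]$ such that
\[
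\mu(I+h')\ge c\,\mu(I)\quad\text{for all bounded intervals }I=(s,s']\text{ and all }h'\in[0,h].
\]
Our condition on the liability is
\begin{equation}\tag{H}
\varphi(1)>0 .
\end{equation}
It holds if $f(s+h)\ge kf(s)$ for some $k>0$, all $s$ and all $h\in[0,1]$. Examples are the Pareto and lognormal laws, and the gamma laws with shape at least one. The condition is preserved under scaling and under the addition of an independent random variable. Hence a constant debt plus an arbitrarily small lognormal claim satisfies (H).

Put $\psi(y)=\inf\{h\ge0:\varphi(h)\le y\}$ for $y>0$. Under (H), Lemma \ref{l:phi} gives a unique $\eta>0$ with
\begin{equation}\label{e:eta}
\E[\xi\,\psi(\xi/\eta)]=x_0 .
\end{equation}
We define
\[
X^*=\psi(\xi/\eta),\qquad p^*=\PP(\xi\ge\eta)>0 .
\]
These depend only on $x_0$, $\xi$ and the law of $D$.

\begin{theorem}\label{t:main}
Assume (H). Let $\A$ be any law-invariant constraint, and let $X$ be optimal for Problem $\A$.
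\begin{enumerate}[i)]
\item $X=g(\xi)$ for a non-increasing, right-continuous function $g$, and
\[
g(a)-g(b)\ge\psi(a/b)\quad\text{whenever }0<a<b\text{ and }g(b)>0 .
\]
\item $X=0$ almost surely on $\{\xi\ge\eta\}$. Thus $\PP(X=0)\ge p^*$, and equality implies $X=X^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[i)]
\item The regulator may know $U$, $x_0$, $\xi$ and $\mu$, and tailor $\A$ to them. It may, for instance, impose a separate VaR limit at every confidence level. The set $\{\xi\ge\eta\}$ remains.
\item The proof uses only two properties of $J$: it respects $\ge_1$, and unspent money can raise it strictly. So changing the company's preferences within this class does not help either.
\item If $\varphi(h)\ge e^{-\kappa h}$, part i) gives $g(a)-g(b)\ge\kappa^{-1}\log(b/a)$. No constraint can then produce the flat region of Section 3.1.
\end{enumerate}
\end{remark}

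The last inequality also bounds the investment strategy.

\begin{corollary}\label{c:bs}
Consider a Black--Scholes market $dS_t=\sigma S_t(\theta\,dt+dW_t)$ with $\sigma,\theta>0$, and suppose that $\varphi(h)\ge e^{-\kappa h}$ for all $h\ge0$. Under every law-invariant constraint, the strategy that replicates an optimal $X$ holds at least the amount
\[
\frac{\theta}{\sigma\kappa}\,\Q(X>0\mid\F_t)
\]
in the stock, for $0<t<T$.
\end{corollary}

The qualitative conclusion does not require exact independence.

\begin{proposition}\label{p:dep}
Let $D=H+Y$ with $H,Y\ge0$, where $H$ is $\F_T$-measurable. Suppose that the conditional law $\mu_\omega$ of $Y$ given $\F_T$ satisfies $\gamma_1\mu\le\mu_\omega\le\gamma_2\mu$ for constants $0<\gamma_1\le\gamma_2$ and a law $\mu$ with property (H). If $X$ is optimal under a law-invariant constraint and $J(X)>0$, then $X=0$ almost surely on $\{\xi\varphi(H)>n\}$ for some $n$. In particular, $\PP(X=0)>0$ if $H$ is bounded.
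\end{proposition}

\paragraph{Numerical illustration}
Take a Black--Scholes market with $\theta=0.25$ and $\sigma=0.2$, as in \cite{CSZ}, and an exponential liability with mean $1/\kappa$. Then $X^*=\kappa^{-1}(\log(\eta/\xi))^+$. Let $\Phi$ be the standard normal distribution function and $w=\theta\sqrt T$. Equation \eqref{e:eta} gives
\[
p^*=\Phi(-z-w),\qquad\Q(\xi\ge\eta)=\Phi(-z),\qquad\text{where}\quad w\big(z\Phi(z)+\Phi'(z)\big)=\kappa x_0 .
\]

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$T$&1&4&16&36\\
\hline
$p^*$&$2.1\cdot10^{-10}$&$2.3\cdot10^{-4}$&$0.0068$&$0.0082$\\
$\Q(\xi\ge\eta)$&$9.9\cdot10^{-10}$&$1.4\cdot10^{-3}$&$0.071$&$0.18$\\
\hline
\end{tabular}
\caption{The unavoidable set of zero wealth when $x_0=1.5\,\E[D]$.}\label{tab}
\end{table}

Table \ref{tab} shows that the bound is tiny over one year and becomes material over long horizons. Corollary \ref{c:bs} is informative at short horizons too, since here $\theta/(\sigma\kappa)$ is about $83\%$ of $x_0$.

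\section{Comparison among risk constraints}

\subsection{Value-at-Risk approaches the bound}

We consider two classes of liabilities. Both satisfy (H).
\begin{enumerate}[(a)]
\item The density $f$ vanishes below some $d\ge0$ and is positive, continuous and log-convex on $[d,\infty)$. Then $f(s+h)/f(s)$ is non-decreasing in $s\ge d$, and $f$ is strictly decreasing there. Hence $\varphi(h)=f(d+h)/f(d)$.
\item The density $f$ is log-concave, and $\kappa=\lim_{s\to\infty}-s^{-1}\log f(s)$ is finite. Then $f(s+h)/f(s)$ decreases to $e^{-\kappa h}$ as $s\to\infty$. Hence $\varphi(h)=e^{-\kappa h}$.
\end{enumerate}

\begin{theorem}\label{t:var}
\begin{enumerate}[i)]
\item In case (a), let $\alpha^*=\PP(X^*-D<-d)$. The only feasible wealth under the VaR constraint $\PP(N<-d)\le\alpha^*$ is $X^*$, and $\PP(X^*=0)=p^*$. For levels $\alpha\downarrow\alpha^*$, any optimal solutions satisfy $\PP(X=0)\to p^*$.
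\item In case (b), any optimal solutions under the VaR constraints $\PP(N<-s)\le\PP(X^*-D<-s)$ satisfy $\PP(X=0)\to p^*$ as $s\to\infty$.
\item In case (a), suppose that $D-d$ is not exponential. Then every optimal solution under every second-order constraint has $\PP(X=0)>p^*$.
\end{enumerate}
\end{theorem}

In both classes, the infimum of $\PP(X=0)$ over all law-invariant constraints therefore equals the infimum over single VaR constraints. The comparison concerns the set of zero wealth only, and the threshold and level of VaR are chosen freely.

\paragraph{Example}
Let $\Fb(x)=(1+x)^{-a}$ for $x\ge0$, with $a>1$. For $L=0$, the tightest feasible VaR and ESP constraints lead to
\[
\big((\eta/\xi)^{1/(a+1)}-1\big)^+\qquad\text{and}\qquad\big((\eta'/\xi)^{1/a}-1\big)^+,
\]
respectively, where $\eta'$ is fixed by the budget. An extra unit of assets lowers the default probability by $f(x)$ and the expected shortfall by $\Fb(x)$. For this liability $f$ decays faster than $\Fb$, so VaR acts like the more risk-averse utility function.

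If $D$ is exponential with rate $\kappa$, then $\Pi=\Fb/\kappa$ on $[0,\infty)$. For $L\le0$, the VaR constraint and the ESP constraint with $\epsilon=\alpha/\kappa$ then have the same feasible set, and the two are equivalent as in \cite{CSZ}.

\subsection{When a better substitute exists}

For $c\in(0,x_0]$ and integrable $N$, let
\[
\rho_c(N)=\sup_{0<\alpha\le1}\{AVaR_{c-D}(\alpha)-AVaR_N(\alpha)\}.
\]
This law-invariant convex risk measure is an adjusted Expected Shortfall in the sense of Burzoni, Munari and Wang \cite{BMW}. We have $\rho_c(N)\le0$ if and only if $N\ge_2c-D$. Constraints of the first-order type $N\ge_1c-D$ underlie the risk measures of \cite{BBM}.

\begin{theorem}\label{t:iff}
\begin{enumerate}[i)]
\item Suppose that
\begin{equation}\label{e:tail}
\Fb(s+1)\ge k\Fb(s)\quad\text{for some }k>0\text{ and all }s,
\end{equation}
and that $F(x)=O(x)$ as $x\downarrow0$. Then every optimal solution under every second-order constraint vanishes almost surely on $\{\xi>n\}$ for some $n$.
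\item Suppose that \eqref{e:tail} fails, and let $c\in(0,x_0]$. An integrable $X\in\mathcal X$ satisfies $\rho_c(X-D)\le0$ if and only if $X\ge c$ almost surely.
\item Let $f$ be bounded and unimodal. If $f(s+1)\ge kf(s)$ for some $k>0$ and all $s$, then (H) holds and Theorem \ref{t:main} applies. Otherwise, for $c\in(0,x_0]$, an integrable $X\in\mathcal X$ satisfies $X-D\ge_1c-D$ if and only if $X\ge c$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[i)]
\item Within the stated classes there is no intermediate case. Either every affordable floor on the assets can be enforced through the law of $N$, or zero wealth cannot be avoided. Bounded liabilities and those with Gaussian tails belong to the first case.
\item The condition $F(x)=O(x)$ holds if $D$ is bounded away from zero or has a bounded density. It excludes, for instance, a company with $\PP(D=0)>0$ and $U'(0)=\infty$, which avoids zero wealth without any regulation.
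\end{enumerate}
\end{remark}

\subsection{Expected Discounted Shortfall}

By Jensen's inequality, Problem ESQ is feasible exactly when $\epsilon\ge\Pi(x_0)$.

\begin{theorem}\label{t:esq}
Suppose that $D$ has a bounded density that is positive in a neighborhood of $x_0$. For every $c\in(0,x_0)$ there is $\epsilon_0>\Pi(x_0)$ such that, for all $\epsilon\in[\Pi(x_0),\epsilon_0]$, every optimal solution of Problem ESQ satisfies $X\ge c$ almost surely.
\end{theorem}

With a lognormal liability, for example, VaR, ESP and AVaR leave a set of zero wealth at every feasible calibration. ESQ removes this set on a whole interval of calibrations.

\section{Conclusion}

We have studied which risk constraints can stop a surplus-driven company from losing all its assets in the worst market states. If the liability is independent of the market and satisfies (H), no monotone test of the law of the net asset value can do so. For log-concave and log-convex densities with this property, we have identified the best such tests can achieve, and VaR achieves it, at least in the limit. A better substitute must then use other information, such as market prices, as ESQ does, or the assets and liabilities separately, as in \cite{MWW}.

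Our model has a complete financial market, one regulatory date, and claims that are revealed at maturity. We do not treat claims that are observed while trading continues. For densities that are neither log-concave nor log-convex, such as the lognormal one, we prove the lower bound but do not determine the exact infimum.

\begin{thebibliography}{99}
\bibitem{AB} J. Armstrong, D. Brigo, Risk managing tail-risk seekers: VaR and expected shortfall vs S-shaped utility. \emph{J. Banking Finance} 101 (2019).
\bibitem{Bal} E. J. Balder, A unifying note on Fatou's lemma in several dimensions. \emph{Math. Oper. Res.} 9 (1984).
\bibitem{BS} S. Basak, A. Shapiro, Value-at-Risk-based risk management: optimal policies and asset prices. \emph{Rev. Financ. Stud.} 14 (2001).
\bibitem{BKMS} F. Bellini, P. Koch-Medina, C. Munari, G. Svindland, Law-invariant functionals on general spaces of random variables. \emph{SIAM J. Financial Math.} 12 (2021).
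\bibitem{BBM} V. Bignozzi, M. Burzoni, C. Munari, Risk measures based on benchmark loss distributions. \emph{J. Risk Insurance} 87 (2020).
\bibitem{BMW} M. Burzoni, C. Munari, R. Wang, Adjusted Expected Shortfall. arXiv:2007.08829.
\bibitem{Car} J. N. Carpenter, Does option compensation increase managerial risk appetite? \emph{J. Finance} 55 (2000).
\bibitem{CSZ} A. Chen, M. Stadje, F. Zhang, On the equivalence between Value-at-Risk- and Expected Shortfall-based risk measures in non-concave optimization. arXiv:2002.02229.
\bibitem{Dyb} P. H. Dybvig, Distributional analysis of portfolio choice. \emph{J. Business} 61 (1988).
\bibitem{JZ} H. Jin, X. Y. Zhou, Behavioral portfolio selection in continuous time. \emph{Math. Finance} 18 (2008).
\bibitem{LLW} W. Li, H. Lyu, P. Wei, Non-concave corporate management with option incentives under Value-at-Risk constraint. arXiv:2608.05623.
\bibitem{Mer} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.} 51 (1969).
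\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, O. Tamuz, Background risk and small-stakes risk aversion. arXiv:2010.08033.
\bibitem{MWW} C. Munari, S. Weber, L. Wilhelmy, Capital requirements and claims recovery: a new perspective on solvency regulation. arXiv:2107.10635.
\bibitem{NS} T. Nguyen, M. Stadje, Nonconcave optimal investment with Value-at-Risk constraint: an application to life insurance contracts. \emph{SIAM J. Control Optim.} 58 (2020).
\bibitem{PST} L. Pomatto, P. Strack, O. Tamuz, Stochastic dominance under independent noise. \emph{J. Polit. Econ.} 128 (2020).
\bibitem{Rei} C. Reichlin, Utility maximization with a given pricing measure when the utility is not necessarily concave. \emph{Math. Financ. Econ.} 7 (2013).
\bibitem{Tar} C. Tarsney, Exceeding expectations: stochastic dominance as a general decision theory. arXiv:1807.10895.
\bibitem{Wei} P. Wei, Risk management with expected shortfall. \emph{Math. Financ. Econ.} 15 (2021).
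\end{thebibliography}

\appendix

\section{Improving a terminal wealth under an arbitrary constraint}

Since $\xi$ has no atoms, $\F_T$ is atomless. Any two non-null events in $\F_T$ therefore contain non-null subevents whose probabilities have a prescribed positive ratio.

We use the following rearrangement result (\cite{Dyb}; \cite[Appendix B]{JZ}). For $X\in\mathcal X$ there is a non-increasing, right-continuous $g$ such that $g(\xi)$ has the law of $X$ and $\E[\xi g(\xi)]\le\E[\xi X]$. Equality holds only if $X=g(\xi)$ almost surely.

When $D$ is independent of $\F_T$, we have $J(X)=\E[u(X)]$ for the continuous, non-decreasing function $u(x)=\E[U((x-D)^+)]$. Moreover,
\begin{equation}\label{e:dom}
\PP(X-D<-s)=\E[\Fb(X+s)],\qquad\E[(-s-X+D)^+]=\E[\Pi(X+s)] .
\end{equation}
Restricting to $\{D\le x\}$ and using concavity gives
\begin{equation}\label{e:gain}
u(x+e)-u(x)\ge e\,U'(x+e)F(x),\qquad x\ge0,\ e>0 .
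\end{equation}

\paragraph{Step 1: Reducing optimality to cost.}
The next two lemmas hold in the setting of Proposition \ref{p:dep} as well as under independence.

\begin{lemma}\label{l:slack}
Let $X$ be optimal for Problem $\A$. There is no feasible $X'$ with $J(X')\ge J(X)$ and $\E[\xi X']<x_0$.
\end{lemma}

\begin{proof}
Suppose there is one. Choose $K$ with $\PP(D<K)>0$. Then choose a non-null $C\in\F_T$ inside $\{\PP(D<K\mid\F_T)>0\}$, so small that $X'+K\one_C\in\mathcal X$. This wealth satisfies the constraint. Its surplus is at least that of $X'$, and is strictly larger on the non-null set $C\cap\{D<K\}$. This contradicts optimality.
\end{proof}

\paragraph{Step 2: Transferring wealth between states.}
Write $D=H+Y$ as in Proposition \ref{p:dep}, and put $\gamma=\gamma_1/\gamma_2$. The independent case corresponds to $H=0$ and $\gamma=1$.

\begin{lemma}\label{l:tr}
Let $X\in\mathcal X$, let $A,B\in\F_T$ be disjoint and non-null, and for $e>0$ put
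\[
X'=X+e\one_A-(X\wedge e)\one_B .
\]
Suppose that $\PP(B)\le\gamma\varphi(h)\PP(A)$ and
\[
0\le(X-H)(\omega)-(X'-H)(\omega')\le h\quad\text{for all }\omega\in A,\ \omega'\in B .
\]
Then $X'-D\ge_1X-D$. In particular, $J(X')\ge J(X)$.
\end{lemma}

\begin{proof}
Fix $t$. Let $Z=X-H-t$ on $A$ and $Z=X'-H-t$ on $B$, and let $I_\omega=(Z(\omega),Z(\omega)+e]$. Consider the conditional probability, given $\F_T$, that the net asset value is at least $t$. Passing from $X$ to $X'$ raises it by $\mu_\omega(I_\omega)$ on $A$, and lowers it by at most $\mu_\omega(I_\omega)$ on $B$.

Put $R=\sup_{\omega'\in B}\mu(I_{\omega'})$. For $\omega\in A$ and $\omega'\in B$, the interval $I_\omega$ is $I_{\omega'}$ shifted by an amount in $[0,h]$. Hence $\mu(I_\omega)\ge\varphi(h)R$ on $A$, and
\[
\PP(X'-D\ge t)-\PP(X-D\ge t)\ge R\big(\gamma_1\varphi(h)\PP(A)-\gamma_2\PP(B)\big)\ge0 .\qedhere
\]
\end{proof}

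\paragraph{Step 3: Determining the critical state price.}

\begin{lemma}\label{l:phi}
The function $\varphi$ is non-increasing, with $\varphi(0)=1$ and $\varphi(h_1+h_2)\ge\varphi(h_1)\varphi(h_2)$. Under (H), $\varphi$ is positive everywhere, and $C(y)=\E[\xi\psi(\xi/y)]$ is finite, continuous and strictly increasing on $(0,\infty)$, with limits $0$ and $\infty$.
\end{lemma}

\begin{proof}
The claims on $\varphi$ follow from the definition by composing shifts. Take an interval $I$ of length one with $\mu(I)>0$, and put $K=1/\mu(I)$. By Fubini's theorem,
\[
h\varphi(h)\mu(I)\le\int_0^\infty\mu(I+h')\,dh'\le1 .
\]
Thus $\psi(y)\le K/y$, and $\xi\psi(\xi/y)\le Ky$. This gives finiteness and $C(0+)=0$. Since $\psi$ is monotone and $\xi$ has no atoms, dominated convergence gives continuity.

Positivity of $\varphi$ implies $\psi(0+)=\infty$, so $C(\infty)=\infty$. Finally, $y_0=\inf\{y:\psi(y)=0\}$ lies in $(0,1]$. For $y<y'$ we have $\psi(\xi/y)\le\psi(\xi/y')$, with strict inequality on the non-null set $\{yy_0<\xi<y'y_0\}$.
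\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{t:main}}

Let $g(\xi)$ be the rearrangement of $X$. By independence, $g(\xi)-D$ has the law of $X-D$. By Lemma \ref{l:slack}, $g(\xi)$ cannot be cheaper than $X$, so $X=g(\xi)$. The same lemma shows that $X$ is not identically zero.

Let $a<b$ and $g(b)>0$. We claim that
\begin{equation}\label{e:key}
\varphi(h)\le a/b\quad\text{for every }h>g(a)-g(b).
\end{equation}
Suppose instead that $a<\varphi(h)b$. Choose $e\in(0,g(b)/2)$ with $g(a)-g(b)+2e\le h$. By right-continuity, there is $\delta>0$ with $a+\delta<\varphi(h)b$ and $g(b+\delta)\ge g(b)-e$. Choose non-null events
\[
A\subset\{a<\xi<a+\delta\},\qquad B\subset\{b<\xi<b+\delta\},\qquad\PP(B)=\varphi(h)\PP(A).
\]
They are disjoint, and $X\ge e$ on $B$. For $X'=X+e\one_A-e\one_B$ we have
\[
e\le X(\omega)-X'(\omega')\le g(a)-g(b)+2e\le h,\qquad\omega\in A,\ \omega'\in B .
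\]
Lemma \ref{l:tr} gives $X'-D\ge_1X-D$. On the other hand,
\[
\E[\xi(X'-X)]\le e\,\PP(A)\big(a+\delta-\varphi(h)b\big)<0 .
\]
This contradicts Lemma \ref{l:slack}. So \eqref{e:key} holds, and part i) follows from the definition of $\psi$.

Let $\eta_X=\sup\{b:g(b)>0\}\in(0,\infty]$, and fix $a<\eta_X$. For $b\in(a,\eta_X)$ we may take $h=g(a)$ in \eqref{e:key}. This gives $b\le a/\varphi(g(a))$, and the right side is finite by Lemma \ref{l:phi}. Hence $\eta_X<\infty$ and $\varphi(g(a))\le a/\eta_X$, so that $g(a)\ge\psi(a/\eta_X)$. The last inequality also holds for $a\ge\eta_X$, because $\psi$ vanishes on $[1,\infty)$. Therefore
\[
X\ge\psi(\xi/\eta_X),\qquad C(\eta_X)\le\E[\xi X]\le x_0=C(\eta).
\]
It follows that $\eta_X\le\eta$. Since $\{X=0\}=\{\xi\ge\eta_X\}$ up to a null set, $X$ vanishes on $\{\xi\ge\eta\}$. If $\PP(X=0)=p^*$, then $\eta_X=\eta$ and $X\ge X^*$. As $X^*$ costs $x_0$, we obtain $X=X^*$. \qed

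\subsection{Proofs of Corollary \ref{c:bs} and Proposition \ref{p:dep}}

\begin{proof}[Proof of Corollary \ref{c:bs}]
Put $Z_t=-\theta W_t-\theta^2t/2$, so that $\xi=e^{Z_T}$. The wealth at time $t$ is $\Gamma(t,Z_t)$, where
\[
\Gamma(t,z)=\E^\Q[g(e^{z+Z_T-Z_t})].
\]
This Gaussian convolution is finite at $(0,0)$, and hence finite and smooth for $0<t<T$. By It\^o's formula, the amount in the stock is $-(\theta/\sigma)\partial_z\Gamma(t,Z_t)$. Theorem \ref{t:main} i) gives
\[
g(e^z)-g(e^{z+\delta})\ge(\delta/\kappa)\one_{g(e^{z+\delta})>0},\qquad\delta>0 .
\]
Take Gaussian expectations, divide by $\delta$ and let $\delta\downarrow0$. This yields $-\partial_z\Gamma(t,Z_t)\ge\kappa^{-1}\Q(X>0\mid\F_t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:dep}]
Since $J(X)>0$, the set $A_0=\{H\le X\le M,\ \xi\le M\}$ is non-null for some $M$. Fix $n>2M/(\gamma\varphi(M+1))$. If the claim fails, there are $e>0$ and an integer $j\ge0$ such that
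\[
B_0=\{\xi\varphi(H)>n,\ e/2<X\le e,\ j\le H<j+1\}
\]
is non-null. On $B_0$ we have $\xi>n/\varphi(j)>M$, so $B_0$ is disjoint from $A_0$.

Choose non-null $A\subset A_0$ and $B\subset B_0$ with $\PP(B)=\gamma\varphi(M+1)\varphi(j)\PP(A)$. The wealth $X'$ of Lemma \ref{l:tr} vanishes on $B$, and the lemma applies with $h=M+j+1$. Moreover,
\[
\E[\xi(X'-X)]\le e\,\PP(A)\big(M-n\gamma\varphi(M+1)/2\big)<0,
\]
contrary to Lemma \ref{l:slack}. If $H$ is bounded, then $\varphi(H)$ is bounded away from zero, so $\{\xi\varphi(H)>n\}$ is non-null.
\end{proof}

\subsection{Proof of Theorem \ref{t:var}}

\paragraph{Parts i) and ii).}
In both cases $\varphi$ is continuous and integrable, and decreases strictly from $1$ to $0$. So $v(x)=\int_0^x\varphi$ is bounded and strictly concave, and $X^*$ is the unique maximizer of $v(x)-\xi x/\eta$ over $x\ge0$. Thus
\[
\Delta(x)=v(X^*)-v(x)-\xi(X^*-x)/\eta\ge0,
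\]
with equality only at $x=X^*$. We also have $\{X^*=0\}=\{\xi\ge\eta\}$.

For $s$ with $f(s)>0$, put
\[
v_s(x)=\frac{\Fb(s)-\Fb(s+x)}{f(s)},\qquad\alpha(s)=\E[\Fb(X^*+s)] .
\]
For $\alpha\ge\alpha(s)$, the constraint $\PP(N<-s)\le\alpha$ is satisfied by $X^*$, so it admits an optimal solution by Proposition \ref{p:ex}. By \eqref{e:dom} and the budget constraint, every feasible $X$ satisfies
\[
\E[\Delta(X)]\le\E[v(X^*)-v(X)]\le\beta,\qquad\text{where}\quad\beta=\frac{\alpha-\alpha(s)}{f(s)}+2\sup_{x\ge0}|v_s(x)-v(x)| .
\]
If $\beta=0$, then $X=X^*$. If $\beta>0$, Markov's inequality gives
\[
\PP(X=0)\le\PP\big(\Delta(0)\le\sqrt\beta\big)+\sqrt\beta .
\]
As $\beta\downarrow0$, the right side tends to $\PP(X^*=0)=p^*$.

In case (a), $v_d=v$, so $\beta=(\alpha-\alpha^*)/f(d)$ for $s=d$. In case (b), take $\alpha=\alpha(s)$. Then
\[
\beta\le2\int_0^\infty\Big(\frac{f(s+h)}{f(s)}-e^{-\kappa h}\Big)dh\longrightarrow0\qquad(s\to\infty),
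\]
since the integrand is integrable and decreases to zero. The matching lower bound comes from Theorem \ref{t:main}.

\paragraph{Part iii).}
By Theorem \ref{t:main} ii), it suffices to show that $X^*$ is not optimal under any second-order constraint that it satisfies.

The hazard rate $r=f/\Fb$ is non-increasing on $[d,\infty)$, because $1/r(s)=\int_0^\infty f(s+h)/f(s)\,dh$. It follows that
\begin{equation}\label{e:nwu}
\Fb(s+y)\ge\Fb(s)\Fb(d+y),\qquad s\in\mathbb R,\ y\ge0 .
\end{equation}
For $s<d$ this is just the monotonicity of $\Fb$. Since $r$ is not constant, we can fix $x>d$ with $r(d+x)<r(d)$. Then
\begin{equation}\label{e:gap}
\varphi(x)=\Fb(d+x)\,r(d+x)/r(d)<\Fb(d+x).
\end{equation}
On $\{X^*>0\}$ we have $\xi=\eta\varphi(X^*)$. So for small $\delta>0$ there are disjoint non-null events
\[
A\subset\{x-\delta<X^*<x\},\qquad B\subset\{\delta<X^*<2\delta\},\qquad\PP(B)=\Fb(d+x+\delta)\PP(A).
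\]
Put $X'=X^*+\delta\one_A-\delta\one_B$. For every $s$, inequality \eqref{e:nwu} gives
\[
\E[\Pi(X'+s)-\Pi(X^*+s)]\le\delta\Fb(s)\PP(B)-\delta\Fb(s+x+\delta)\PP(A)\le0 .
\]
Hence $X'-D\ge_2X^*-D$. The price changes by at most
\[
\delta\eta\,\PP(A)\big(\varphi(x-\delta)-\Fb(d+x+\delta)\varphi(2\delta)\big),
\]
which is negative for small $\delta$ by \eqref{e:gap}. Finally, $u(2\delta)\le U(2\delta)F(2\delta)\le2\delta f(d)U(2\delta)$. Together with \eqref{e:gain}, this yields
\[
J(X')-J(X^*)\ge\delta\,\PP(A)\big(U'(x+\delta)F(x-\delta)-2f(d)U(2\delta)\big).
\]
The right side is positive for small $\delta$, because $F(x)>0$ and $U(0)=0$. So $X^*$ is not optimal. \qed

\subsection{Proof of Theorem \ref{t:iff}}

\paragraph{Part i).}
For $x\ge1$, concavity gives $u(x)-u(x-1)\le U(1)$. For $x<1$, we have $u(x)\le U(1)F(x)$. So there is a constant $K$ with
\begin{equation}\label{e:loss}
u(x)-u(x-x\wedge1)\le K(x\wedge1),\qquad x\ge0 .
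\end{equation}
Let $X$ be optimal. If $J(X)>0$, choose an integer $M$ for which
\[
A=\{\xi\le M,\ X\le M,\ F(X)\ge1/M\}
\]
is non-null. If $J(X)=0$, omit the condition on $F(X)$. Fix $n\ge M$ so large that
\[
nk^{M+1}\ge2M,\qquad nU'(M+1)\ge2M^2K,\qquad\E[\xi\one_{\xi>n}]\le2M\PP(A).
\]
Let $B=\{\xi>n\}$, and suppose that $m=\E[(X\wedge1)\one_B]>0$. Put
\[
e=\frac{nm}{2M\PP(A)}\le1,\qquad X'=X+e\one_A-(X\wedge1)\one_B .
\]
The price changes by at most $eM\PP(A)-nm=-nm/2<0$. For every $s$, condition \eqref{e:tail} gives
\[
\E[\Pi(X'+s)-\Pi(X+s)]\le m\Fb(s)-e\,\PP(A)\Fb(s+M+1)\le m\Fb(s)\Big(1-\frac{nk^{M+1}}{2M}\Big)\le0 .
\]
So $X'$ is feasible. If $J(X)=0$, then trivially $J(X')\ge J(X)$. Otherwise, \eqref{e:gain} and \eqref{e:loss} give
\[
J(X')-J(X)\ge e\,\PP(A)U'(M+1)/M-Km\ge0 .
\]
This contradicts Lemma \ref{l:slack}. Hence $m=0$, that is, $X=0$ on $B$.

\paragraph{Part ii).}
Clearly $X\ge c$ implies $\rho_c(X-D)\le0$. Conversely, let $X$ be integrable with $X-D\ge_2c-D$, and suppose that $p=\PP(X\le c-2\delta)>0$ for some $\delta>0$. Since $\Fb$ is non-increasing,
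\begin{equation}\label{e:floor}
\Pi(X+s)-\Pi(c+s)\ge\delta\Fb(c+s-\delta)\one_{X\le c-2\delta}-\Fb(c+s)(X-c)^+ .
\end{equation}
The left side has non-positive expectation for every $s$. With $k'=p\delta/(p\delta+\E[(X-c)^+])\in(0,1]$, we obtain $\Fb(s+\delta)\ge k'\Fb(s)$ for all $s$. Iterating $\lceil1/\delta\rceil$ times gives \eqref{e:tail}, a contradiction.

\paragraph{Part iii).}
By unimodality, $f(s+h)\ge\min\{f(s),f(s+1)\}$ for $h\in[0,1]$. This proves the first assertion.

For the second, $X\ge c$ clearly implies $X-D\ge_1c-D$. Now let $X$ be integrable with $X-D\ge_1c-D$ and $\PP(X\le c-2\delta)>0$ for some $\delta>0$. We show that $f(s+1)\ge kf(s)$ for some $k>0$ and all $s$.

The proof of ii) gives \eqref{e:tail}. So $D$ is unbounded, and $f$ is positive to the right of a mode $s_0$. Since $f$ is non-increasing on $[s_0,\infty)$, inequality \eqref{e:floor} holds for $s\ge s_0$ with $(\Fb,f)$ in place of $(\Pi,\Fb)$. By \eqref{e:dom}, its left side again has non-positive expectation. Iterating as before gives $f(s+1)\ge kf(s)$ for $s\ge s_0+c$ and some $k>0$. For $s<s_0+c$, unimodality gives
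\[
f(s+1)\ge\min\{f(s),f(s_0+c+1)\}\ge\frac{f(s_0+c+1)}{\sup f}\,f(s).
\]
Reducing $k$ if necessary completes the proof. \qed

\subsection{Proof of Theorem \ref{t:esq}}

By independence, the constraint reads $\E^\Q[\Pi(X)]\le\epsilon$. Choose $c_1\in(c,x_0)$ with $0<F(c_1)<F(x_0)$. By continuity of $F$, there is $\delta>0$ with $2\delta<\min\{1,x_0-c_1\}$ and
\begin{equation}\label{e:delta}
2\Fb(x_0-2\delta)\le\Fb(c_1)+\Fb(x_0+2\delta).
\end{equation}
On $[c_1,x_0+1]$, the difference quotients of $u$ lie between
\[
K_0=U'(x_0+1)F(c_1)>0\qquad\text{and}\qquad K_1=U(x_0+1)\sup f .
\]
The lower bound is \eqref{e:gain}. The upper bound follows from $u(x+e)-u(x)\le(\sup f)\int_x^{x+e}U(z)\,dz$. Fix $M>\max\{1,2K_1/K_0\}$.

The convex function
\[
\ell(x)=\Pi(x)-\Pi(x_0)+\Fb(x_0)(x-x_0)
\]
is non-negative, vanishes at $x_0$, and is strictly convex near $x_0$. Hence $\ell(x)\ge\beta$ for $|x-x_0|\ge\delta$ and some $\beta>0$. Every feasible $X$ has $\E^\Q[\ell(X)]\le\epsilon-\Pi(x_0)$, and so
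\[
\Q(|X-x_0|\ge\delta)\le(\epsilon-\Pi(x_0))/\beta .
\]
Choose $\epsilon_0>\Pi(x_0)$ such that, for $\epsilon\le\epsilon_0$, this bound is smaller than both $\Q(\xi\le1)$ and $\Q(\xi\ge M)$. Then the events
\[
A_1=\{|X-x_0|<\delta,\ \xi\le1\},\qquad A_2=\{|X-x_0|<\delta,\ \xi\ge M\}
\]
are non-null.

Let $X$ be optimal, and suppose that $B=\{X<c\}$ is non-null. Put
\[
X'=X+e\Big(\frac{\one_B}{\Q(B)}+\frac{\one_{A_1}}{\Q(A_1)}-\frac{2\cdot\one_{A_2}}{\Q(A_2)}\Big),
\]
with $e>0$ so small that $|X'-X|\le\min\{\delta,c_1-c\}$. Then $X'\ge0$, and $X'$ has the same price as $X$. By \eqref{e:delta},
\[
\E^\Q[\Pi(X')-\Pi(X)]\le e\big(-\Fb(c_1)-\Fb(x_0+2\delta)+2\Fb(x_0-2\delta)\big)\le0,
\]
so $X'$ is feasible. Since $\PP(A_1)\ge\Q(A_1)$ and $\PP(A_2)\le\Q(A_2)/M$, we obtain
\[
J(X')-J(X)\ge e\,(K_0-2K_1/M)>0 .
\]
This contradicts optimality. \qed

\section{The existence of optimal solutions}

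We prove Proposition \ref{p:ex}. For $X\in\mathcal X$, $y>0$ and any event $G$,
\[
0\le\E[u(X)\one_G]\le\E[U(X)\one_G]\le\E[V(y\xi)\one_G]+yx_0 .
\]
Hence $\{u(X):X\in\mathcal X\}$ is uniformly integrable.

\paragraph{Problem $\A$.}
By rearrangement, there is a maximizing sequence of the form $g_n(\xi)$ with $g_n$ non-increasing. The budget gives $g_n(a)\le x_0/\E[\xi\one_{\xi\le a}]$ for every $a>0$. By Helly's theorem, a subsequence converges almost surely to a finite limit $X$. Fatou's lemma gives $X\in\mathcal X$, closedness gives $X-D\in\A$, and uniform integrability shows that $X$ is optimal.

The VaR and ESP constraints are closed by the portmanteau theorem. For AVaR with $\alpha<1$, weak convergence implies that the quantile functions converge almost everywhere and are uniformly bounded above on $(0,\alpha]$. The reverse Fatou lemma then gives closedness.

\paragraph{Problem ESQ.}
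We use Fatou's lemma in several dimensions \cite{Bal}. Let $Z_n$ be integrable random vectors whose expectations converge and whose negative parts are uniformly integrable. Then there is an integrable $Z$ such that $Z(\omega)$ is almost surely a cluster point of $(Z_n(\omega))$, and $\E[Z]\le\lim\E[Z_n]$ componentwise.

Take a maximizing sequence $(X_n)$ and put $Z_n=(\xi X_n,\ \xi\Pi(X_n),\ -u(X_n))$. The expectations are bounded, so they converge along a subsequence. Apply the lemma on $\F_T$, and define $X$ by letting $\xi X$ be the first component of $Z$. Since $\Pi$ and $u$ are continuous, $Z=(\xi X,\ \xi\Pi(X),\ -u(X))$. The three inequalities say that $X$ satisfies the budget, satisfies the ESQ constraint, and is optimal. \qed

\end{document}
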